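# REPRESENTATION OF POLYNOMIAL DYNAMICAL SYSTEMS OF ANY ORDER ON ATTRACTING MANIFOLDS OF NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether a finite sigmoid network can reproduce the orbit structure of a higher order dynamical system and follow its trajectories for all time. The answer is positive for every polynomial system, chaotic and structurally unstable ones included, if the network is allowed additional state variables. On any bounded region the system is conjugate, with time preserved, to a network with one hidden layer of logistic neurons restricted to an exponentially attracting manifold. The first states of the network follow each trajectory to any prescribed accuracy for as long as it stays in the region. Our bound on the size of the network is doubly exponential in the order and degree of the system, but independent of the accuracy. If the vector field points into all large balls about some point, a possibly larger network has the further property that every one of its trajectories converges to the copy of a trajectory of the system. Attracting representations of this kind do not exist for all analytic systems.

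## 1. Introduction

Funahashi and Nakamura [3] showed that a recurrent network with additional states approximates the trajectories of a smooth system during a finite time. Luzardo, Chassiakos and Rumbos [9] asked for more. Their *representation* problem is to find a network which is topologically equivalent to the given system and approximates its orbits for as long as they remain in a bounded region. They worked with the dynamical neural network (DNN)

$$\dot X=N(X)=\sum_{j=1}^k c_j\,\sigma(w_j\cdot X+\theta_j),\qquad \sigma(z)=\frac1{1+e^{-z}},\tag{1}$$

where $X,c_j,w_j$ are vectors whose common dimension is the *order* of the DNN. They treated scalar systems, with emphasis on structurally unstable ones, and left higher orders open.

Later results for infinite time rest on stability properties of the target. Vakulenko [13] realized structurally stable dynamics on attracting manifolds of networks. Hanson and Raginsky [5] treated systems which forget their initial state. Ságodi and Park [12] approximated Morse–Smale systems, and continuous attractors after discretization, outside a set of initial conditions of small measure. Li and Matzakos [8] obtained long time bounds from resets to data or from a stable limit cycle. Finitely many equilibria can also be imposed exactly (Pacifico et al [11]). For a general system, however, neither a small error in the vector field nor the matching of equilibria preserves the orbit structure.

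In this paper we solve the representation problem for all polynomial systems, allowing additional states as in [3]. No stability or finiteness hypothesis is made. On a bounded region the system appears, up to a smooth change of coordinates close to the identity, as the exact dynamics of a DNN on an attracting manifold (Theorem 3.2). Under a dissipativity condition, which the Lorenz system satisfies, the copy of the attractor is globally asymptotically stable in the DNN. Two counterexamples mark the limits of the result. Without additional states, a planar polynomial system cannot always be followed from the same initial condition, as [9] requires. Even with them, an analytic system may have no attracting representation.

It is well known that sigmoid networks embed in polynomial systems (Moreau et al [10], Gonzalez et al [4]); we need the converse. The closest precedent is the reduction of polynomial systems to Lotka–Volterra form by Brenig and Goriely [2], which Andrade, Frongillo and Piliouras [1] used to embed them in replicator dynamics. In logarithmic coordinates that reduction gives a network with exponential activation, and it works because a product of exponentials is an exponential. For $\sigma$ there is no such rule. A product of sigmoids can be computed with the help of a new state, but the equation of that state contains new products. Our main step, Lemma 3.1, is to find a finite family of states for which this process closes.

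## 2. Flow equivalence of higher order differential equations

Let $\Omega\subset\mathbb R^n$ be bounded and open, and consider

$$\dot u=f(u),\tag{2}$$

with $f$ smooth near $\overline\Omega$ and local flow $\varphi_t$. Let $\dot X=P(X)$ be a smooth system on $\mathbb R^m$, $m\ge n$, with complete flow $\Phi_t$. We write $\mathrm{pr}$ for the projection on the first $n$ coordinates. The letter $C$ denotes constants which may change from line to line.

**Definition 2.1.** Let $r\ge1$ be an integer and $\varepsilon>0$. An *$(r,\varepsilon)$-representation* of $f$ on $\Omega$ by $P$ is a $C^r$ embedding $H:\Omega\to\mathbb R^m$ such that

$$P\circ H=DH\,f,\tag{R1}$$

$$\|\mathrm{pr}\circ H-\mathrm{id}\|_{C^r(\Omega)}<\varepsilon.\tag{R2}$$

It is *attracting* if there are an open set $\mathcal U\supset H(\Omega)$, a continuous map $\pi:\mathcal U\to\Omega$ and constants $C,\lambda>0$ such that

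$$|\Phi_t(X)-H(\varphi_t(\pi X))|\le Ce^{-\lambda t}\operatorname{dist}(X,H(\Omega))\tag{R3}$$

whenever $X\in\mathcal U$, $t\ge0$ and $\varphi_{[0,t]}(\pi X)\subset\Omega$.

By (R1), $H$ is a time preserving conjugacy onto a locally invariant manifold. By (R2), $|\mathrm{pr}\,\Phi_t(H(v))-\varphi_t(v)|<\varepsilon$ for as long as the orbit of $v$ stays in $\Omega$. These are the two requirements of [9], imposed on that manifold.

Condition (R3) adds that the network need not be initialized exactly, since every nearby state also produces a trajectory which converges to the copy of a true one. It implies $\pi\circ H=\mathrm{id}$. It also implies that $H$ carries each asymptotically stable compact invariant subset of $\Omega$ to an asymptotically stable subset of $\mathbb R^m$.

We call a polynomial field $f$ *dissipative* if, for some $u^*$ and $r_0>0$,

$$(u-u^*)\cdot f(u)<0\qquad\text{whenever }|u-u^*|\ge r_0.\tag{3}$$

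Every orbit then enters the closed ball $B_0=\{|u-u^*|\le r_0\}$ and stays there, and $\Lambda=\bigcap_{t\ge0}\varphi_t(B_0)$ is the global attractor of (2). When $B_0\subset\Omega$, we call an attracting representation *global* if the following holds.

**(R4)** For every $X\in\mathbb R^m$ there are $t_0\ge0$ and $v\in B_0$ such that $|\Phi_{t_0+t}(X)-H(\varphi_t(v))|\to0$ exponentially as $t\to\infty$.

In that case $H(\Lambda)$ is globally asymptotically stable.

We first obtain these properties for networks which are allowed to multiply. A *product network* with $p$ sigmoids is a system

$$\dot x=P(x)=R\big(\sigma(\ell_1(x)),\dots,\sigma(\ell_p(x))\big),\tag{4}$$

where the $\ell_j$ are affine functions and $R$ is a polynomial map. Note that $P$ and its derivatives are bounded.

Expressing $u$ through sigmoids changes the speed along the orbits, and the resulting delay would grow with time. We therefore add one state which records the delay and corrects the speed, as in a phase-locked loop.

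**Proposition 2.1.** Let $f$ be a polynomial field of degree at most $d$ on $\mathbb R^n$, and let $\Omega,r,\varepsilon$ be given.

(a) The field $f$ has an attracting $(r,\varepsilon)$-representation on $\Omega$ by a product network of order $n+1$ with $n+1$ sigmoids, of degree at most $d+2$ in each of them.

(b) If $f$ is dissipative and $B_0\subset\Omega$, it has a global one by a product network of order $n+1$.

**Proof.** Fix an open ball $B$ containing the closed $2$-neighborhood of $\Omega$. Fix a smooth field $\tilde f$ with compact support in $B$ which equals $f$ on the $1$-neighborhood of $\Omega$, and let $\tilde\varphi$ be its flow. We shall choose a large number $\beta$, then a frame, and finally a small number $\delta$.

*Step 1: the network.* By a frame we mean finitely many unit vectors $\nu_j$ with weights $\alpha_j>0$ such that $\sum\alpha_j\nu_j\nu_j^T=I$. Put

$$U(x)=\beta\sum_j\alpha_j\nu_j\tanh(\nu_j\cdot x/\beta),\qquad J=DU=\sum_j\alpha_j\nu_j\nu_j^T\big(1-\tanh^2(\nu_j\cdot x/\beta)\big).$$

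Then $0<J\le I$. Let $\Pi$ be the interior of the polytope $\beta\sum_j\alpha_j[-\nu_j,\nu_j]$, whose support function is $\beta\sum\alpha_j|\nu_j\cdot x|$.

The map $U$ is the gradient of the strictly convex function $\beta^2\sum\alpha_j\log\cosh(\nu_j\cdot x/\beta)$, so it is a diffeomorphism onto an open subset of $\Pi$. This function differs from the support function by a bounded amount. For $u\in\Pi$ it therefore attains a minimum after $u\cdot x$ is subtracted. Hence $U(\mathbb R^n)=\Pi$.

Let $b=(\det J)\circ U^{-1}$, so that $0<b\le1$ on $\Pi$. Since $\sum\alpha_j=n$, the map $U$ tends to the identity as $\beta\to\infty$, with all derivatives, on compact sets and uniformly over all frames. Choose $\beta$ so large that for every frame

$$\overline B\subset\Pi,\qquad \|U^{-1}-\mathrm{id}\|_{C^r(\overline B)}<\varepsilon/2,\qquad b\ge3/4\ \text{ on }\overline B.$$

For (a), take the standard basis with weights $1$ as the frame. The frame for (b) is chosen in Step 4. Our system is

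$$\dot x=2\sigma(\psi/\delta)\,\operatorname{adj}J(x)\,f(U(x)),\qquad \dot\psi=1-2\sigma(\psi/\delta)\det J(x),\tag{5}$$

where $\operatorname{adj}$ denotes the adjugate matrix. It is a product network, because $\tanh s=2\sigma(2s)-1$. For the standard basis $J$ is diagonal, which gives the counts in (a). In the coordinate $u=U(x)$ the system reads

$$\dot u=\rho f(u),\qquad\dot\psi=1-\rho,\qquad \rho=2\sigma(\psi/\delta)\,b(u).\tag{6}$$

*Step 2: an invariant graph.* Consider (6) on $B\times\mathbb R$ with $\tilde f$ in place of $f$. Every solution $Y(t)=(u(t),\psi(t))$ satisfies

$$u(t)=\tilde\varphi_{\,t-\psi(t)+\psi(0)}(u(0)).\tag{7}$$

Thus the map $\tilde\pi(u,\psi)=\tilde\varphi_\psi(u)$ satisfies

$$\tilde\pi(Y(t))=\tilde\varphi_t(\tilde\pi(Y(0))).\tag{8}$$

Put $a=1/(2b)\in[1/2,2/3]$ and $\eta=e^{\psi/\delta}$. Since $\eta=\rho a(1+\eta)$, we have

$$\delta\dot\eta=\rho\,\big(a-(1-a)\eta\big).\tag{9}$$

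Define

$$\eta_*(u)=\int_0^\infty a(\tilde\varphi_{-\delta s}u)\exp\Big(-\int_0^s\big(1-a(\tilde\varphi_{-\delta s'}u)\big)\,ds'\Big)ds.$$

Then $1\le\eta_*\le2$, and differentiation along $\tilde\varphi$ shows that $\eta_*(u(t))$ also satisfies (9), with the same function $\rho(t)$.

The derivatives of $\tilde\varphi_{-\delta s}$ of order at most $r$ are bounded by $Ce^{C\delta s}$. Those of the integrand are therefore bounded by $C(1+s)^re^{(C\delta-1/3)s}$, with $C$ independent of $\delta$. So $\eta_*$ is bounded in $C^r(B)$, uniformly for small $\delta$.

The difference $\omega=\eta-\eta_*(u)$ satisfies

$$\delta\dot\omega=-\rho(1-a)\,\omega.\tag{10}$$

On the forward invariant set $\{|\omega|<1/2\}$ we have $1/2<\eta<5/2$. There $|\psi|<\delta$ and $\rho\ge1/2$, and hence

$$|\omega(t)|\le e^{-t/(6\delta)}|\omega(0)|.\tag{11}$$

*Step 3: the representation.* The map $h(u)=\tilde\pi(u,\delta\log\eta_*(u))$ is the identity outside the support of $\tilde f$, and tends to the identity in $C^r$ as $\delta\to0$. For small $\delta$ it is a diffeomorphism of $B$. Consequently $\tilde\pi$ maps the invariant graph $\{\omega=0\}$ diffeomorphically onto $B$, with inverse

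$$\tilde H(v)=\big(h^{-1}v,\ \delta\log\eta_*(h^{-1}v)\big).$$

By (8), $\tilde H$ conjugates $\tilde\varphi$ to the flow on the graph.

Both $\tilde H\tilde\pi$ and $\omega$ are Lipschitz on $B\times[-\delta,\delta]$. The first fixes the points of the graph and the second vanishes on it. A point $Y$ with $|\omega(Y)|<1/2$ lies within $2\delta|\omega(Y)|$ of the graph. Therefore

$$|Y-\tilde H\tilde\pi Y|\le C|\omega(Y)|,\qquad |\omega(Y)|\le C\operatorname{dist}(Y,\tilde H(\Omega)).$$

Together with (8) and (11), this gives (R3) on the open set $\{|\omega|<1/2,\ \tilde\pi\in\Omega\}$.

Take $\delta\sup|\tilde f|<1$. On that open set $u$ lies within distance $1$ of $\Omega$, so $\tilde f(u)=f(u)$. Thus (R1) and (R3) hold for (6) itself. They pass to (5) through $U^{-1}$, which is bi-Lipschitz on $B$. The first $n$ components of the resulting embedding are $U^{-1}\circ h^{-1}$, so (R2) holds for small $\delta$. This proves (a).

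*Step 4: the dissipative case.* Translate so that $u^*=0$, and require also $\beta>r_0$. The mean of $\sum_i|Oe_i\cdot x|$ over the orthogonal matrices $O$ equals $\gamma_n|x|$ for a constant $\gamma_n\ge1$. Riemann sums for this mean give frames for which $\overline\Pi$ is arbitrarily close to the ball of radius $\gamma_n\beta>r_0$.

When it is close enough, $\mathbf n\cdot f(u)<0$ for every $u\in\partial\Pi$ and every outer unit normal $\mathbf n$ at $u$. Otherwise a limit of such pairs would contradict (3) on the sphere of radius $\gamma_n\beta$. Fix such a frame, and apply Steps 2 and 3.

A forward orbit of $f$ which starts in $\Pi$ cannot reach $\partial\Pi$, since at a first contact $\mathbf n\cdot f\ge0$. It enters $B_0$, so it lies in a compact subset of $\Pi$. Along any solution of (6), $b(u(t))$ is therefore bounded away from zero. Moreover $\psi$ is bounded below, because $\dot\psi\ge0$ when $\psi\le0$. Hence $\rho$ is bounded away from zero.

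It follows that $u(t)\in B_0$ for large $t$. From then on (10) applies and gives $\omega\to0$. Let $t_1$ be a time at which $u\in B_0$ and $|\omega|<1/2$. At $t_0=t_1+\delta$, (8) gives

$$\tilde\pi(Y(t_0))=\varphi_{\delta+\psi(t_1)}(u(t_1))\in B_0.$$

Now (R3) holds at all later times, which proves (R4). □

## 3. Capabilities of dynamical neural networks to represent polynomial systems

We now remove the products from (4) without any error. Let $Q=\{0,1\}^M$ with $M\ge1$, let $z\in\mathbb R^M$, and put $q_i=\sigma(z_i)$. For $A\subset Q$ define

$$Z_A(z)=\sum_{\xi\in A}e^{\xi\cdot z},\qquad g_A=\frac{Z_A}{Z_Q}=\sum_{\xi\in A}\prod_{i=1}^Mq_i^{\xi_i}(1-q_i)^{1-\xi_i}.$$

A polynomial is *multi-affine* if its degree in each variable is at most one. Thus $g_A$ is the multi-affine polynomial in $q$ which agrees on $Q$ with the indicator function of $A$.

The new states will be the functions $y_A=\log Z_A$, for $A\ne\emptyset$. Let $\mathcal L$ be the linear span of the functions

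$$z\mapsto\sigma\Big(\sum_Ak_A\,y_A(z)\Big),\qquad k_A\in\mathbb Z.$$

One hidden layer can compute any element of $\mathcal L$ from these states.

**Lemma 3.1.** (i) Every multi-affine polynomial in $q$ belongs to $\mathcal L$.

(ii) If $L$ is multi-affine and does not involve $q_i$, then $L(q)\,\partial y_A/\partial z_i\in\mathcal L$ for every nonempty $A\subset Q$.

**Proof.** The functions $g_{\{\xi\}}=\sigma(y_{\{\xi\}}-y_{Q\setminus\{\xi\}})$ form a basis of the multi-affine polynomials. This proves (i).

A *face* $F$ of $Q$ is given by a set $T(F)$ of free indices and by fixed values $\xi_j\in\{0,1\}$ for $j\notin T(F)$. Its dimension is $|T(F)|$, and $g_F=\prod_{j\notin T(F)}q_j^{\xi_j}(1-q_j)^{1-\xi_j}$. Put

$$\chi_F=g_F\prod_{j\in T(F)}q_j(q_j-1).$$

For a multi-affine $S$, let $S[F]$ be the number obtained by differentiating $S$ once in each $q_j$, $j\in T(F)$, and setting $q_j=\xi_j$ for the other indices. Any two multi-affine polynomials satisfy

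$$S_1S_2=\sum_FS_1[F]\,S_2[F]\,\chi_F.\tag{12}$$

In one variable this is the identity

$$S_1S_2=S_1(0)S_2(0)(1-q)+S_1(1)S_2(1)\,q+S_1'S_2'\,q(q-1).$$

Multiplying such identities gives (12) for monomials, and bilinearity gives it in general.

Fix $A\neq\emptyset$ and write $g=g_A$. Call a face $F$ *active* if $\dim F\ge1$ and $g[F]\ne0$. We claim that

$$\chi_F/g\in\mathcal L\qquad\text{for every active face }F.\tag{13}$$

Let $F$ be active, and let $\gamma$ be the polynomial obtained from $g$ by setting $q_j=\xi_j$ for $j\notin T(F)$. Then

$$\gamma=Z_{A\cap F}/Z_F,\qquad 1-\gamma=Z_{F\setminus A}/Z_F.$$

Since $\gamma$ is not constant, both $A\cap F$ and $F\setminus A$ are nonempty.

Apply (12), in the free variables of $F$, to $\gamma$ and $1-\gamma$, and multiply by $g_F/g$. The vertices contribute nothing, because $\gamma$ equals $0$ or $1$ there. We obtain

$$\frac{\gamma(1-\gamma)\,g_F}{g}=-\sum_{F'\subset F,\ F'\text{ active}}g[F']^2\,\frac{\chi_{F'}}g.\tag{14}$$

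On the other hand,

$$\frac{\gamma(1-\gamma)\,g_F}{g}=\frac{Z_{A\cap F}\,Z_{F\setminus A}}{Z_AZ_F}=\frac{Z_{A\cap F}\,Z_{A\cup F}}{Z_AZ_F}-\gamma.\tag{15}$$

Ptolemy's identity $(a+b)(b+c)=b(a+b+c)+ac$ gives

$$Z_AZ_F=Z_{A\cap F}\,Z_{A\cup F}+Z_{A\setminus F}\,Z_{F\setminus A}.$$

Hence the last fraction in (15) equals $1$ if $A\subset F$. Otherwise it is the output of a single neuron,

$$\sigma\big(y_{A\cap F}+y_{A\cup F}-y_{A\setminus F}-y_{F\setminus A}\big).\tag{16}$$

By (i), the function in (15) belongs to $\mathcal L$. In (14) the coefficient of $\chi_F/g$ is nonzero, and all other terms come from active faces of smaller dimension. Induction on $\dim F$ proves (13).

Finally, since $Z_Q=\prod_j(1+e^{z_j})$,

$$L\,\frac{\partial y_A}{\partial z_i}=q_iL-\frac{q_i(q_i-1)}{g}\,L\,\frac{\partial g}{\partial q_i}.$$

Both $L$ and $\partial g/\partial q_i$ are multi-affine in the variables other than $q_i$. Applying (12) in those variables yields

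$$L\,\frac{\partial y_A}{\partial z_i}=q_iL-\sum_{F:\ i\in T(F)}(q_iL)[F]\;g[F]\;\frac{\chi_F}g.$$

The first term is multi-affine, and only active faces contribute to the sum. Now (ii) follows from (i) and (13). □

The lemma will give an invariant manifold, and four more neurons for each new state will make it attract all trajectories.

**Theorem 3.1.** Let $\Theta_t$ be the flow of a product network (4) on $\mathbb R^m$. There are a DNN on $\mathbb R^m\times\mathbb R^{m'}$, with flow $\Phi_t$, and an analytic Lipschitz map $\iota(x)=(x,G(x))$, with image $\mathcal M$, such that:

(i) $\Phi_t\circ\iota=\iota\circ\Theta_t$ for all $t$.

(ii) Every trajectory of the DNN enters a forward invariant open set $\mathcal T\supset\mathcal M$. There are a continuous map $\pi_1:\mathcal T\to\mathbb R^m$ and constants $C,\lambda>0$ such that

$$|\Phi_t(X)-\iota(\Theta_t(\pi_1X))|\le Ce^{-\lambda t}\operatorname{dist}(X,\mathcal M)\qquad(X\in\mathcal T,\ t\ge0).\tag{17}$$

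If (4) has $p$ sigmoids and degree at most $\bar d$ in each, put $M=p(\bar d+1)$. Then $m'<2^{2^M}$, and the DNN has at most $(3^M+5)\,2^{2^M}$ neurons.

**Proof.** *Step 1: invariance.* List each $\ell_j$ exactly $\bar d+1$ times. This defines an affine map $z:\mathbb R^m\to\mathbb R^M$; let $q_i=\sigma(z_i(x))$. A power of $\sigma(\ell_j)$ of exponent at most $\bar d$ can be written as a product of distinct copies, avoiding any one prescribed copy. Along solutions of (4), the components of $\dot x$ are therefore multi-affine in $q$, and

$$\dot z_i=L_i(q),$$

where $L_i$ is multi-affine and does not involve $q_i$.

Let $G$ have the components $G_A(x)=y_A(z(x))$, for $|A|\ge2$. Their gradients are bounded, and along solutions

$$\frac d{dt}G_A=\sum_iL_i\,\frac{\partial y_A}{\partial z_i}.$$

By Lemma 3.1, every component of $D\iota\,P$ is an element of $\mathcal L$ evaluated at $z(x)$.

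Introduce a state $Y_A$ for each $A$ with $|A|\ge2$, and write $X=(x,Y)$. For singletons, let $Y_{\{\xi\}}$ stand for the affine function $\xi\cdot z(x)$. Replacing each $y_A$ by $Y_A$ in the expressions supplied by the lemma gives a field $N^0$ of the form (1) with $N^0\circ\iota=D\iota\,P$.

*Step 2: attraction.* Split each $A$ with $|A|\ge2$ into two nonempty parts $A'$ and $A''$, and put

$$E_A=Y_A-\log\big(e^{Y_{A'}}+e^{Y_{A''}}\big).$$

When the sets are ordered by size, the change of variables $X\mapsto(x,E)$ is triangular and bi-Lipschitz. Moreover $\mathcal M=\{E=0\}$. Define

$$\begin{aligned}\Delta_A={}&\tfrac12\sigma(Y_{A'}-Y_{A''}+\log2)-\sigma(Y_{A'}-Y_A)\\&+\tfrac12\sigma(Y_{A''}-Y_{A'}+\log2)-\sigma(Y_{A''}-Y_A).\end{aligned}\tag{18}$$

With $s_1=\sigma(Y_{A'}-Y_{A''})$ and $s_2=1-s_1$, this becomes

$$\Delta_A=\sum_{l=1}^2\big[\sigma(\log s_l)-\sigma(\log s_l-E_A)\big].$$

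Both brackets have the sign of $E_A$, and one of $s_1,s_2$ lies in $[1/2,1]$. Hence

$$\operatorname{sgn}(E_A)\,\Delta_A=|\Delta_A|\ge\sigma'(2)\min(|E_A|,1).\tag{19}$$

Our DNN is obtained from $N^0$ by subtracting $\kappa\Delta_A$ in the equation of $Y_A$, where $\kappa$ is a large constant. These terms vanish on $\mathcal M$, so (i) holds.

Number the sets $1,\dots,m'$ in order of increasing size. Along a trajectory,

$$\dot E_j=\nabla E_j\cdot N^0-\kappa\Delta_j+\kappa\sum_{l<j}b_{jl}(X)\Delta_l,\qquad0\le b_{jl}\le1.$$

Let $V=\sum_j3^{-j}|E_j|$. The function $\nabla E_j\cdot N^0$ is bounded, Lipschitz and zero on $\mathcal M$. Its modulus is thus at most $C\min(V,1)$, with $C$ independent of $\kappa$. Using $\sum_{j>l}3^{-j}\le\frac12\,3^{-l}$ and (19), we get, for almost every $t$,

$$\dot V\le C\min(V,1)-\frac\kappa2\sum_j3^{-j}|\Delta_j|\le\Big(C-\frac\kappa2\,\sigma'(2)\,3^{-m'}\Big)\min(V,1).$$

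Let $\mu$ be a Lipschitz constant of $P$, fix $\lambda>\mu$, and take $\kappa$ so large that $\dot V\le-\lambda\min(V,1)$. Every trajectory then enters $\mathcal T=\{V<1\}$. For $X\in\mathcal T$ we have $V(\Phi_tX)\le e^{-\lambda t}V(X)$.

*Step 3: the limiting trajectory.* This is the usual asymptotic phase argument (see Hirsch, Pugh and Shub [6]). Let $X\in\mathcal T$, and let $x(s)$ be the first component of $\Phi_s(X)$. The first component of the DNN field is Lipschitz and equals $P(x)$ on $\mathcal M$, so $|\dot x-P(x)|\le CV$. For $s\ge t\ge0$,

$$\Big|\frac d{ds}\Theta_{t-s}(x(s))\Big|=\big|D\Theta_{t-s}\,(\dot x-P(x))\big|\le Ce^{\mu(s-t)}e^{-\lambda s}V(X).$$

With $t=0$, this shows that $\pi_1X=\lim_{s\to\infty}\Theta_{-s}(x(s))$ exists uniformly on $\mathcal T$, so $\pi_1$ is continuous. Integration over $s\ge t$ gives

$$|x(t)-\Theta_t(\pi_1X)|\le Ce^{-\lambda t}V(X).$$

Since $|\Phi_tX-\iota(x(t))|\le CV(\Phi_tX)$ and $V(X)\le C\operatorname{dist}(X,\mathcal M)$, we obtain (17).

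We have used $2^M$ neurons for Lemma 3.1(i), at most one neuron (16) for each pair $(A,F)$, and four neurons (18) for each $A$. As $Q$ has $3^M$ faces, the stated count follows. □

We can now prove the main result.

**Theorem 3.2.** Let $f$ be a polynomial vector field of degree at most $d$ on $\mathbb R^n$. Let $\Omega$ be bounded and open, $r\ge1$ and $\varepsilon>0$.

(a) The field $f$ has an attracting $(r,\varepsilon)$-representation on $\Omega$ by a DNN. With $M=(n+1)(d+3)$, the DNN has order at most $n+2^{2^M}$ and at most $(3^M+5)\,2^{2^M}$ neurons.

(b) If $f$ satisfies (3) and $B_0\subset\Omega$, then $f$ has a global attracting $(r,\varepsilon)$-representation $H$ by a DNN, whose size may depend on $f,\Omega,r,\varepsilon$. In particular, $H(\Lambda)$ is globally asymptotically stable, and the flow on it is conjugate to the flow of $f$ on $\Lambda$.

**Proof.** Let $H_0,\mathcal U_0,\pi_0$ be given by Proposition 2.1, and apply Theorem 3.1 to that product network. Put

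$$H=\iota\circ H_0,\qquad\mathcal U=\pi_1^{-1}(\mathcal U_0),\qquad\pi=\pi_0\circ\pi_1.$$

Conditions (R1) and (R2), and the bounds in (a), are immediate. By (17), $\pi_1\circ\iota=\mathrm{id}$, so $\mathcal U$ is an open set containing $H(\Omega)$.

Let $X\in\mathcal U$ and $\varrho=\operatorname{dist}(X,H(\Omega))\ge\operatorname{dist}(X,\mathcal M)$. At $t=0$, (17) gives $\operatorname{dist}(\pi_1X,H_0(\Omega))\le C\varrho$. Since $\iota$ is Lipschitz,

$$|\Phi_tX-H\varphi_t\pi X|\le|\Phi_tX-\iota\Theta_t\pi_1X|+C\,|\Theta_t\pi_1X-H_0\varphi_t\pi_0\pi_1X|.$$

By (17) and by (R3) for $H_0$, both terms are at most $Ce^{-\lambda t}\varrho$, where $\lambda$ is the smaller of the two rates. This proves (R3).

In case (b), every trajectory of the DNN enters $\mathcal T$ and then converges exponentially to the image under $\iota$ of a trajectory of the product network. Proposition 2.1(b) applies to the latter, and (R4) follows. □

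**Remark 1.** Systems which depend polynomially on parameters are covered by treating the parameters as constant states. A single DNN then contains the whole bifurcation diagram over a bounded range.

**Remark 2.** Suppose that there are functions $\zeta=(\zeta_1,\dots,\zeta_l)$, smooth near $\overline\Omega$, such that $f$ and the first derivatives of $\zeta$ are polynomials in $(u,\zeta)$. Then $u\mapsto(u,\zeta(u))$ embeds (2) in a polynomial system. Composing with the embedding of Theorem 3.2 gives (R1) and (R2), though we do not claim (R3). This covers the pendulum, the recurrent networks of [3] with logistic activation, and vector fields given by logistic networks with any number of hidden layers.

In [9] the network and the system start from the same initial condition. This can be arranged as well.

**Corollary 3.1.** For polynomial $f$, bounded open $\Omega$ and $\varepsilon>0$, there are a DNN and an analytic map $X_0$ from $\Omega$ to its state space such that $\mathrm{pr}\,X_0(v)=v$ and

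$$|\mathrm{pr}\,\Phi_t(X_0(v))-\varphi_t(v)|<\varepsilon\qquad\text{whenever }\varphi_{[0,t]}(v)\subset\Omega.$$

**Proof.** Put $n$ further states $\hat u$ in front of (5), with $d\hat u/dt=2\sigma(\psi/\delta)\det J(x)\,f(U(x))$. This is again a product network. Start it at $(\hat u,x,\psi)=(v,U^{-1}v,0)$, so that $\hat u=U(x)$ at all times.

For the system with $\tilde f$, (9) keeps $\eta$ in $[1,2]$, and so $0\le\psi(t)\le\min(t,\delta)$. By (7), $u(t)=\varphi_{t-\psi(t)}(v)$ lies in $\Omega$ during the times considered, so replacing $f$ by $\tilde f$ has no effect. The error is at most $\delta\sup|\tilde f|$. Take $\delta$ small and apply Theorem 3.1(i). □

The next two propositions show that Corollary 3.1 needs its additional states, and that Theorem 3.2 does not extend to all analytic fields.

**Proposition 3.1.** Let $f(u)=(|u|^2-1)(4-|u|^2)\,u$ on $\Omega=\{|u|<2\}\subset\mathbb R^2$. No DNN of order two satisfies $|\Phi_t(u)-\varphi_t(u)|<1/4$ for all $u\in\Omega$ and $t\ge0$.

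**Proof.** For such a DNN, the points whose forward orbit stays in $3/4<|u|<5/4$ are exactly those of the unit circle. The circle is thus forward invariant, and $u\cdot N(u)=0$ for $u=(\cos\tau,\sin\tau)$. This identity extends meromorphically to complex $\tau$.

Using $\sigma(-z)=1-\sigma(z)$, write $N=c_0+\sum_{j\ge1}c_j\sigma(w_j\cdot u+\theta_j)$, with $c_j\ne0$, $w_j\ne0$ and $(w_j,\theta_j)\ne\pm(w_l,\theta_l)$ for $j\ne l$. Suppose the sum is not empty, and let $|w_1|$ be maximal.

For each odd prime $p$, choose a point $u_p$ of the complex circle with $w_1\cdot u_p+\theta_1=i\pi p$, which is a pole of $\sigma$. We have $c_1\cdot u_p=0$ for at most two primes. The other poles must cancel, so some neuron $l\ne1$ has a pole at $u_p$ for infinitely many $p$.

If $w_l$ were not parallel to $w_1$, then $\operatorname{Re}u_p$ would be the same for all these $p$. So would $|\operatorname{Im}u_p|^2=|\operatorname{Re}u_p|^2-1$, contradicting $w_1\cdot\operatorname{Im}u_p=\pi p$. Hence $w_l=\mu w_1$ with $0<|\mu|\le1$. Real parts give $\theta_l=\mu\theta_1$. Imaginary parts show that $\mu p$ is an integer for two distinct primes, so $\mu=\pm1$, which was excluded.

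Thus $N$ is constant. Being tangent to the circle, it is zero, and it cannot follow the orbits which tend to the origin. □

**Proposition 3.2.** Let $\Gamma$ be Euler's gamma function. The analytic field $f(s,u,v)=(0,-su,-\Gamma(s)v)$ on $\Omega=(1,2)\times(-1,1)^2$ has no attracting representation by a DNN of any order, for any $r$ and $\varepsilon$.

**Proof.** Suppose $H$ is one, for a DNN $N$ with $k$ neurons. Then $X_s=H(s,0,0)$ is a regular $C^1$ curve of equilibria. Let $\mathcal A=DN(X_s)$, and let $\mathcal S$ be the tangent space of $H(\Omega)$ at $X_s$.

By (R1), $\mathcal A$ preserves $\mathcal S$ and has the eigenvalues $0,-s,-\Gamma(s)$ there. Applying (R3) to $X_s+h\xi$ and letting $h\to0$ gives $\operatorname{dist}(e^{t\mathcal A}\xi,\mathcal S)\le Ce^{-\lambda t}|\xi|$. Hence $0$ is a simple eigenvalue of $\mathcal A$.

Near a point of the curve, some column of $\operatorname{adj}DN$ is therefore a nonvanishing vector field tangent to the curve. Parametrize the curve locally by the time $\tau$ of this field, so that $s=s(\tau)$ with $s'\ne0$. The entries of $DN$ are polynomials in the $k$ neuron outputs, and $\sigma'=\sigma(1-\sigma)$. So the outputs, which are analytic functions of $\tau$, generate a field $\mathbb K$ closed under $d/d\tau$, of transcendence degree at most $k$ over $\mathbb R$.

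The functions $-s(\tau)$ and $-\Gamma(s(\tau))$ are continuous roots of the characteristic polynomial of $\mathcal A$. On a subinterval they are analytic, and algebraic over $\mathbb K$. Applying $(1/s')\,d/d\tau$ repeatedly shows that every $\Gamma^{(j)}(s(\tau))$ is algebraic over $\mathbb K$. Thus $\Gamma,\Gamma',\dots,\Gamma^{(k)}$ are algebraically dependent. This contradicts Hölder's theorem [7], which states that $\Gamma$ satisfies no nontrivial algebraic differential equation. □

## 4. Examples

In special cases the states close much sooner than in Lemma 3.1, and the construction can be checked by hand. Consider

$$\dot x=\mu+(2q-1)^2,\qquad q=\sigma(x).$$

For $\mu=0$ this has a quadratically degenerate equilibrium, like the example in [9].

Put $y=\log(1+2e^x)$ and $p=dy/dx=\sigma(x+\log2)$. Then

$$q^2=\sigma(2x-y),\qquad pq=2q-p,\qquad pq^2=2q^2-2q+p.$$

Hence the curve $y=\log(1+2e^x)$ is invariant for the DNN

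$$\begin{aligned}\dot x&=\mu+1-4\sigma(x)+4\sigma(2x-y),\\ \dot y&=(\mu+9)\,\sigma(x+\log2)-16\sigma(x)+8\sigma(2x-y)-\kappa\Delta,\end{aligned}$$

where $\Delta$ is (18) with $Y_A=y$, $Y_{A'}=0$ and $Y_{A''}=x+\log2$. The motion on the curve is exactly the given one. For large $\kappa$, Step 2 of Theorem 3.1 shows that the curve attracts the whole plane.

Consider next the Lorenz system

$$f(u)=\big(10(u_2-u_1),\ \ 28u_1-u_2-u_1u_3,\ \ u_1u_2-\tfrac83u_3\big).$$

With $u^*=(0,0,38)$ we find

$$(u-u^*)\cdot f(u)=-10u_1^2-u_2^2-\tfrac83u_3(u_3-38),$$

so (3) holds. By Theorem 3.2(b), for every $\varepsilon>0$ there is a finite DNN in which a smoothly conjugate copy of the global attractor of the Lorenz system is globally asymptotically stable. Every periodic orbit is present with its exact period. Whatever the initial state of this network, after a transient its first three states stay forever within $\varepsilon$ of one true Lorenz trajectory.

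Likewise, the planar system $\dot u=(1-|u|^2)u$ yields a DNN with an asymptotically stable closed curve of equilibria. The harmonic oscillator yields a DNN with an attracting disc on which all nonconstant orbits have period exactly $2\pi$.

## 5. Conclusions

With additional states, the networks of [9] represent every polynomial system on every bounded region. The orbit structure is reproduced exactly on an attracting manifold, and the trajectories are approximated for as long as they remain in the region. Under condition (3), every trajectory of the network converges to the copy of a trajectory of the system. The proof uses exact identities between sigmoids, which is why it needs no structural stability.

The attraction concerns errors in the state; the weights must be exact. The networks produced by the general construction are also far too large for practical use, and we do not know whether a size polynomial in $n$ suffices for fixed degree. We also do not know whether (R1) and (R2) can be met for every polynomial system without additional states, since Proposition 3.1 concerns only equal initial conditions.
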